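# Transition Histograms Determine the Image

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A histogram records which values occur in an image and forgets where they occur. It is therefore translation invariant, and it is usually regarded as a lossy representation. To recover part of the loss, [Chapelle, 1998] introduced the *transition histogram*, which counts how often the signal climbs through each level along a given direction, and computed it at several scales. These features lowered the error of a polynomial Support Vector Machine (SVM) on the Corel database from 34.5% to 20.2%. That report closes on the concern that a color histogram may hold too little information for classification. Our aim is to find out how much information multiscale histograms hold.

It turns out that transition histograms lose nothing. **There are seven fixed directions whose multiscale transition histograms determine every planar image, up to a translation and a half-turn.** These two ambiguities are unavoidable. The image need not be smooth or generic, and the directions do not depend on its size or complexity.

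Intuitively, at a coarse scale every image looks like a Gaussian blob, and the transition histogram measures the widths of its level curves. To first order, widths only see the even part of the image. The odd part appears at second order. The difficulty is to show that a change of the even part can never imitate this second-order effect, even along a bounded number of directions.

Section 2 defines the histograms. Section 3 states the main theorem, a Hölder stability estimate and an extension to every dimension. Section 4 shows that the ordinary luminance histogram is complete for digital images, but not for smooth images in dimension three or more. Section 5 deduces that an SVM on transition histograms reaches the Bayes error. The longer proofs are in the appendices.

## 2 Multiscale histograms

### 2.1 Images and scales

An *image* on $\mathbb R^d$, $d\ge2$, is a nonzero finite positive measure $f$ with compact support. This covers luminance functions on a black background as well as arrays of pixels. We write $\check f$ for the reflection of $f$ through the origin. Two images $f,g$ are *equivalent* if $g$ is a translate of $f$ or of $\check f$.

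The image at scale $\sigma$ is

$$u_\sigma=G_\sigma*f,\qquad G_\sigma(\mathbf x)=(2\pi\sigma^2)^{-d/2}e^{-|\mathbf x|^2/2\sigma^2}.$$

Gaussian smoothing stands for the antialiased subsampling of [Chapelle, 1998]. Grey levels are not quantized.

### 2.2 Luminance and transition histograms

**Definition 1** *For a level $\lambda>0$ and a unit vector $e$, the cumulative luminance histogram and the transition histogram of $f$ at scale $\sigma$ are*

$$L^f_\sigma(\lambda)=\operatorname{vol}\{u_\sigma>\lambda\},$$

$$T^f_{\sigma,e}(\lambda)=\int_{e^\perp}\operatorname{Card}\{s:\ u_\sigma(p+se)=\lambda,\ \partial_eu_\sigma(p+se)>0\}\,dp .$$

Equality of histograms means equality for almost every $\lambda$. A change of variable on each line gives, for bounded continuous $\psi$,

$$\int\psi(\lambda)\,T^f_{\sigma,e}(\lambda)\,d\lambda=\int\psi(u_\sigma)(\partial_eu_\sigma)_+=\frac12\int\psi(u_\sigma)\,|\partial_eu_\sigma| .\tag{1}$$

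Hence equivalent images have the same transition histograms.

### 2.3 Normalized images

Let $\mathcal M$ be the set of planar images of mass 1 and centroid 0 supported in the closed unit disc. For these we only need levels comparable to the peak of $u_\sigma$, and we put

$$w_f(\sigma,r,e)=\frac1\sigma\,T^f_{\sigma,e}\Big(\frac{e^{-r^2/2}}{2\pi\sigma^2}\Big),\qquad 1\le r\le2 .$$

## 3 Completeness of the transition histogram

### 3.1 Introduction

Multiscale histograms are known to carry spatial information [Sporring and Weickert, 1999, Hadjidemetriou et al., 2004], but we know of no uniqueness theorem for general images based on them. The closest results use richer data, of two kinds.

The first kind uses many filters. The histograms of the responses to *all* linear filters determine the law of a random image [Zhu et al., 1998].

The second kind keeps positions. The locations of multiscale zero crossings determine a rapidly decaying one-dimensional signal [Allen and Kon, 2014]. Finitely many directional Euler curves determine a polyhedral shape, with a bound on their number that depends on the class of shapes [Curry et al., 2022]. Four suitable X-rays determine a planar convex body [Gardner and McMullen, 1980], whereas no finite set of X-rays determines all images [Smith et al., 1977].

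We borrow from Allen and Kon the idea of reading moments from a coarse-scale Hermite expansion, and from Gardner and McMullen the use of a transcendence condition on the directions. The linear part of our problem is related to the injectivity sets of [Agranovsky and Quinto, 1996]. The new step is the treatment of the quadratic part.

### 3.2 Seven directions

**Definition 2** *Seven directions in the plane, with distinct finite slopes $t_1,\dots,t_7$, are admissible if every polynomial with rational coefficients that vanishes at $(t_1,\dots,t_7)$ also vanishes at the origin.*

Algebraically independent slopes are admissible, so almost every choice is admissible. An explicit choice is $0,\pm\pi,\pm2\pi,\pm3\pi$, since $\pi$ is transcendental.

**Theorem 1** *Let $\Theta$ be an admissible set of seven directions and $\Sigma$ an unbounded set of scales. Two planar images $f,g$ are equivalent if and only if*

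$$T^f_{\sigma,e}=T^g_{\sigma,e}\qquad\text{for all }\sigma\in\Sigma,\ e\in\Theta .$$

*For $f,g\in\mathcal M$, it is enough that $w_f=w_g$ on $\Sigma\times[1,2]\times\Theta$.*

**Proof.** Given in Appendix A.

In particular, the dyadic scales of an image pyramid suffice.

### 3.3 Stability

When all directions are available, two octaves of scales suffice and the reconstruction is stable. For $f,g\in\mathcal M$, let $\delta(f,g)$ be the supremum of $|w_f-w_g|$ over $\sigma_0\le\sigma\le4\sigma_0$, $1\le r\le2$ and all $e$.

**Theorem 2** *There are absolute constants $\sigma_0,C,\kappa>0$ such that, for all $f,g\in\mathcal M$,*

$$\min_{g'\in\{g,\check g\}}\|G_1*f-G_1*g'\|_\infty\le C\,\delta(f,g)^\kappa .$$

**Proof.** Given in Appendix B, where formula (8) also provides an explicit reconstruction.

Thus, compared with storing a blurred image, discarding all positions costs only a power of the precision.

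### 3.4 Higher dimensions

**Theorem 3** *Let $d\ge3$. Two images on $\mathbb R^d$ are equivalent if and only if their transition histograms agree in every direction at an unbounded set of scales.*

**Proof.** Given in Appendix C.

## 4 The luminance histogram

### 4.1 Introduction

The luminance histogram is invariant under all isometries. Related invariants are known to determine *generic* point sets. Examples are the distribution of pairwise distances [Boutin and Kemper, 2004], its analogue for Gaussian mixtures [Boutin et al., 2021], and the density fingerprint of a periodic set [Edelsbrunner et al., 2021]. Pixels on a grid repeat many distances and are far from generic. The next theorem needs no genericity. Its proof recovers the distribution of distance matrices, the invariant used in the reconstruction theorem of [Gromov, 1999].

### 4.2 Digital images

A *digital image* is a finite sum $\sum_z w(z)\delta_z$ of point masses with positive weights.

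**Theorem 4** *Two digital images on $\mathbb R^d$ whose luminance histograms agree at infinitely many scales differ by an isometry. If all coordinates and weights are algebraic numbers, one algebraic scale is enough.*

**Proof.** The histogram gives $\int u_\sigma^k=\int_0^\infty k\lambda^{k-1}L_\sigma(\lambda)\,d\lambda$ for each $k\ge1$. Up to a factor independent of the image, this equals

$$\sum_{y_1,\dots,y_k}w(y_1)\cdots w(y_k)\,e^{-V(y)/2k\sigma^2},\qquad V(y)=\sum_{i<j}|y_i-y_j|^2 .$$

A nontrivial real exponential sum has finitely many real zeros. So, for each $k$, the total weight of the tuples with a given value of $V$ is the same for both images. In the algebraic case this follows from one scale, because exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Lindemann–Weierstrass; see [Baker, 1975]).

Choose distinct pixels $z_1,\dots,z_m$, called anchors. Their *type* is the list of their weights and mutual squared distances. Choose also pixels $y_1,\dots,y_k$ outside the anchors, with repetitions allowed, and form

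$$b=\Big(\sum_i|z_1-y_i|^2,\ \dots,\ \sum_i|z_m-y_i|^2,\ V(y)\Big).$$

Let $\Psi_{m,k}(t,b)$ be the sum of $\prod_iw(y_i)$ over all choices with type $t$ and vector $b$. We show by induction on $m$ that the two images have the same $\Psi_{m,k}$ for every $k\ge0$. The case $m=0$ has just been proved.

Fix a type $t$ and $A,B\in\mathbb R^{m+1}$. Consider a tuple of large length $K$ that contributes to $\Psi_{m,K}(t,KA+B)$. Let $z$ be its most frequent entry and $y'$ the list of the $k$ entries different from $z$. Every entry differs from at least $k$ others, so $V(y)\ge cKk$ with $c>0$ depending only on the image. Since $V(y)=O(K)$, we have $k\le k_0$ independently of $K$.

Take $z$ as a new anchor, and write the vector of $y'$ as $(b'_1,\dots,b'_{m+1},V')$. The vector of $y$ is then

$$(K-k)\big(|z_1-z|^2,\dots,|z_m-z|^2,\ b'_{m+1}\big)+(b'_1,\dots,b'_m,V').$$

Only finitely many affine functions of $K$ arise in this way. For large $K$, one of them takes the value $KA+B$ only if it is identically $KA+B$. Therefore

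$$\Psi_{m,K}(t,KA+B)=\sum_{k\le k_0}\ \sum_{w}\binom Kk w^{K-k}\,\Psi_{m+1,k}(t_w,b_k).$$

Here $t_w$ extends $t$ by an anchor of weight $w$ at squared distances $A_1,\dots,A_m$, and

$$b_k=(B_1+kA_1,\ \dots,\ B_m+kA_m,\ A_{m+1},\ B_{m+1}+kA_{m+1}).$$

The sequences $K\mapsto\binom Kkw^{K-k}$, for distinct pairs $(k,w)$ with $w>0$, are linearly independent on every tail of the integers. So each term $\Psi_{m+1,k}(t_w,b_k)$ agrees for the two images. Every value of $\Psi_{m+1,k}$ occurs for suitable $t,A,B,w$, and $k_0$ can be enlarged freely. This completes the induction.

Finally take $k=0$ and $m$ equal to the number of pixels of the first image. The second image contains $m$ pixels with the same weights and distances. It contains no others, since the masses agree. ∎

### 4.3 Smooth images

The restriction to digital images cannot be dropped. The following example uses isospectral pencils of matrices, a device familiar from spectral geometry [Gordon and Wilson, 1997].

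**Theorem 5** *For $d\ge3$, there are two smooth images on $\mathbb R^d$, not related by an isometry, with the same luminance histogram at every scale.*

**Proof.** Consider the harmonic quadratic forms

$$A=x_1^2-x_3^2,\qquad B=2x_1x_3,\qquad B'=\sqrt2\,x_2(x_1+x_3).$$

Both $\alpha A+\beta B$ and $\alpha A+\beta B'$ have eigenvalues $\pm\sqrt{\alpha^2+\beta^2},0,\dots,0$. Put

$$f=\chi_0+\chi_1A+\chi_2B,\qquad g=\chi_0+\chi_1A+\chi_2B',$$

where the $\chi_i$ are smooth, radial and compactly supported. Take $\chi_1,\chi_2$ nonzero with disjoint supports, and $\chi_0$ large enough to make $f,g$ nonnegative.

By the Funk–Hecke formula, $G_\sigma*(\chi Y)=\tilde\chi Y$ for every harmonic quadratic form $Y$, with a radial $\tilde\chi$ independent of $Y$. On each sphere about the origin, $G_\sigma*f$ and $G_\sigma*g$ therefore differ by an orthogonal map. Their histograms are equal.

Both centroids are at the origin, so an isometry from $f$ to $g$ would be orthogonal. It would carry the pair $(A,B)$ to $(A,B')$. This is impossible, since the common kernels of these pairs have dimensions $d-2$ and $d-3$. ∎

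By Theorem 3, transition histograms do distinguish these two images.

## 5 SVM on transition histograms

Let $X$ be $\mathcal M$ with the weak topology and with $f$ identified with $\check f$. This is a compact metrizable space. For an admissible $\Theta$, consider the multiscale version of the "rotalink" kernel of [Chapelle, 1998]:

$$K(f,g)=\exp\Big(-\sum_{k\ge0}2^{-k}\sum_{e\in\Theta}\int_1^2\big(\sqrt{w_f}-\sqrt{w_g}\big)^2(2^k\sigma_0,r,e)\,dr\Big).$$

**Corollary 1** *There is a sequence of penalty parameters such that, for every distribution on $X\times\{-1,1\}$, the risk of the soft margin SVM with kernel $K$ converges in probability to the Bayes risk.*

**Proof.** We have $K(f,g)=\exp(-\|\Phi(f)-\Phi(g)\|^2)$ for a map $\Phi$ into a separable Hilbert space. By Section A.1, the $w_f$ are uniformly bounded and depend continuously on $f$, so $\Phi$ is continuous. By Theorem 1 it is injective on $X$. A Gaussian kernel built on a continuous injection of a compact metric space into a separable Hilbert space is universal [Christmann and Steinwart, 2010]. An SVM with a universal kernel and suitable penalties is consistent for every distribution [Steinwart, 2005]. ∎

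The Bayes risk here is that of a classifier which sees the whole image, up to a half-turn.

## 6 Conclusion

We have shown that multiscale transition histograms in seven directions are a complete description of a planar image, and that the description is Hölder stable when all directions are used. Luminance histograms are complete for digital images, but not for smooth ones in dimension three or more.

Three questions remain open. We do not know the least number of directions, nor whether the Hölder estimate holds with finitely many of them. We also do not know whether luminance histograms determine every planar image that is not digital.

## A Proof of Theorem 1

Sections A.1 and A.2 hold in every dimension. Put $E=\mathbf x\cdot\nabla$ and $\mathcal L=\Delta-E$. The monic Hermite polynomials satisfy

$$H_k'=kH_{k-1},\qquad H_k''(y)=yH_k'(y)-kH_k(y).$$

Their zeros are simple, and the coefficients of $y^k,y^{k-2},\dots$ in $H_k$ are all nonzero. Let $V_n$ be the span of the products $H_{\mathbf k}(\mathbf x)=\prod_iH_{k_i}(x_i)$ of total degree $n$. Elements of $V_n$ have the parity of $n$ and satisfy $\mathcal LP=-nP$. Their first derivatives lie in $V_{n-1}$.

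### A.1 Level sets at coarse scales

Put $\epsilon=1/\sigma$ and

$$v_\epsilon(\mathbf x)=\int e^{-|\mathbf x-\epsilon z|^2/2}\,df(z)=(2\pi\sigma^2)^{d/2}u_\sigma(\sigma\mathbf x).$$

The transition histograms of $u_\sigma$ and $v_\epsilon$ determine each other. By (1) they give $\|\partial_ev_\epsilon\|_1$, which tends to a fixed multiple of the mass as $\epsilon\to0$. Images with equal histograms at unbounded scales thus have equal masses. We may therefore assume that both have mass 1 and, after translation, centroid 0.

The generating function of the Hermite polynomials gives

$$v_\epsilon=e^{-|\mathbf x|^2/2}(1+\phi^f_\epsilon),\qquad \phi^f_\epsilon=\sum_{n\ge2}\epsilon^nP_n^f,\qquad P_n^f=\sum_{|\mathbf k|=n}\frac{H_{\mathbf k}}{\mathbf k!}\int z^{\mathbf k}df\ \in V_n .\tag{2}$$

The series converges in the Banach space $\mathcal B$ of bounded holomorphic functions on the ball of radius 4 in $\mathbb C^d$ that are real at real points.

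For $\phi$ small in $\mathcal B$, the logarithm of $e^{-|\mathbf x|^2/2}(1+\phi)$ has negative definite Hessian on $|\mathbf x|\le3$. So, for $1\le r\le2$,

$$K_r(\phi)=\{|\mathbf x|\le3:\ e^{-|\mathbf x|^2/2}(1+\phi)\ge e^{-r^2/2}\}$$

is a smooth convex body of positive curvature. Since $v_\epsilon\to e^{-|\mathbf x|^2/2}$ uniformly, $K_r(\phi_\epsilon^f)$ is the whole superlevel set of $v_\epsilon$ for small $\epsilon$. The threshold on $\epsilon$ is uniform on $\mathcal M$.

A line has one upward crossing if it meets the interior of this body, and none otherwise. Hence *the transition histogram of $v_\epsilon$ at level $e^{-r^2/2}$ is the volume of the projection of $K_r(\phi^f_\epsilon)$ on $e^\perp$.* In the plane this is a width, namely $w_f$. It is continuous in $r$, so equality for almost every level gives equality for every $r$.

Fix a unit vector $\nu$, and write $\mathbf x=x\nu+y$ with $y\perp\nu$. The support function $h=\max_{K_r}\mathbf x\cdot\nu$ is obtained by solving $\log v=-r^2/2$ and $\nabla_y\log v=0$ near $r\nu$. At $\phi=0$ the Jacobian of this system is $\operatorname{diag}(-r,-1,\dots,-1)$. By the implicit function theorem, $h$ is smooth in $(\phi,r,\nu)$.

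Suppose that $\log v=-|\mathbf x|^2/2+t\ell_0+t^2\ell_1+O(t^3)$. The maximum over $y$ is attained at $y=t\nabla_y\ell_0+O(t^2)$ and equals

$$-x^2/2+t\ell_0+t^2\big(\ell_1+\tfrac12|\nabla_y\ell_0|^2\big)+O(t^3),$$

evaluated at $x\nu$. Set this equal to $-r^2/2$, with $x=r+tx_1+t^2x_2+O(t^3)$. We get $rx_1=\ell_0$ and $rx_2=-x_1^2/2+x_1\partial_x\ell_0+\ell_1+\frac12|\nabla_y\ell_0|^2$. Thus

$$h=r+\frac tr\,\ell_0+\frac{t^2}{2r}\Big(2\ell_1+|\nabla\ell_0|^2-\frac{((E-1)\ell_0)^2}{r^2}\Big)+O(t^3),\tag{3}$$

with all functions evaluated at $r\nu$. Taking $\ell_0=\phi$ and $\ell_1=-\phi^2/2$ gives the derivatives of $h$ at $\phi=0$:

$$h'(0)\phi=\frac{\phi(r\nu)}r,\qquad h''(0)(\phi,\psi)=\frac{Q(\phi,\psi)(r\nu)}r,\tag{4}$$

where

$$Q(\phi,\psi)=\nabla\phi\cdot\nabla\psi-\phi\psi-\frac{(E-1)\phi\,(E-1)\psi}{|\mathbf x|^2}.$$

### A.2 The first term that separates two images

**Lemma 1** *Let $f,g$ have mass 1 and centroid 0, with $g\ne f$ and $g\ne\check f$. There are an even $N$, a polynomial $F\in V_N$ and polynomials $S,D$ such that one of the following holds:*

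- *$F\neq0$ and $S=D=0$;*
- *$0\ne S\in V_a$ and $0\ne D\in V_b$, with $a,b\ge3$ odd and $a+b=N$.*

*Moreover, every smooth function $W$ near $0\in\mathcal B$ with $W(\check\phi)=W(\phi)$ satisfies*

$$W(\phi^f_\epsilon)-W(\phi^g_\epsilon)=\epsilon^N\big[W'(0)F+W''(0)(S,D)\big]+O(\epsilon^{N+1}).$$

**Proof.** Write $\phi^f_\epsilon=p+q+s+s'$ and $\phi^g_\epsilon=p+s-s'$, with $p,q$ even and $s,s'$ odd. Let $c,a,b$ be the orders in $\epsilon$ of $q,s,s'$, possibly infinite. By (2), $c$ is even, $a,b\ge3$ are odd, and the leading coefficients lie in $V_c,V_a,V_b$.

Put $N=\min(c,a+b)$. If $N$ were infinite, $g$ would have the moments of $f$ or of $\check f$. Compactly supported measures are determined by their moments, so $N$ is finite.

First,

$$W(p+q+s+s')-W(p+s+s')=W'(0)q+O(\epsilon\|q\|).$$

Next, the symmetry of $W$ gives

$$\begin{aligned}W(p+s+s')-W(p+s-s')&=\frac12\int_{-1}^1\!\int_{-1}^1W''(p+\alpha s+\beta s')(s,s')\,d\alpha\,d\beta\\&=2W''(0)(s,s')+O(\epsilon\|s\|\|s'\|).\end{aligned}$$

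Let $F$ be the coefficient of $\epsilon^N$ in $q$. If $a+b=N$, let $S,D$ be the leading coefficients of $2s$ and $s'$. Otherwise put $S=D=0$. ∎

### A.3 One line of multiplicity seven

We now work in the plane, with coordinates $(x,y)$ and complex coefficients. Put

$$P=(x^2+y^2)\big(F+Q(S,D)\big).$$

This is a polynomial, linear in the pair $(F,S\otimes D)$. We have to show that it cannot vanish on seven admissible lines. We first treat the limit in which the lines coincide.

**Lemma 2** *Let $a,b\ge3$, $N=a+b$, $F\in V_N$, $S\in V_a$ and $D\in V_b$. If $y^7$ divides $P$, then $F=0$ and $S\otimes D=0$.*

**Proof.** If $S\otimes D=0$, then $y^7$ divides $F$. The coefficient of the highest power of $x$ in a nonzero $F$ is a multiple of some $H_k(y)$, which has simple zeros. So $F=0$.

Suppose now that $S,D\ne0$. We eliminate $F$ by applying $\mathcal L+N$. The product rule gives

$$(\mathcal L+N)(SD)=2\nabla S\cdot\nabla D,\qquad(\mathcal L+N-2)(\nabla S\cdot\nabla D)=2(S_{xx}D_{xx}+2S_{xy}D_{xy}+S_{yy}D_{yy}).$$

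Also $(E-1)S=(a-1)S+\Delta S$, and similarly for $D$. Hence $R=\frac12(\mathcal L+N)(F+Q(S,D))$ equals

$$R=S_{xx}D_{xx}+2S_{xy}D_{xy}+S_{yy}D_{yy}-\tfrac12(\mathcal L+N)U,\tag{5}$$

where

$$U=\frac{((a-1)S+\Delta S)\,((b-1)D+\Delta D)}{x^2+y^2}.$$

As $\mathcal L$ has order two, $(x^2+y^2)^3R$ is a polynomial divisible by $y^5$.

Write $S=\sum_{k\ge i}s_kH_{a-k}(x)H_k(y)$, normalized by $s_i=1$. Let $j$ be the corresponding first index for $D$, normalized in the same way. By symmetry we may assume $i\le j$.

The homogeneous part of $R$ of degree $N-2$ is

$$-(a-1)(b-1)\,\frac{S^\circ D^\circ}{|\mathbf x|^2},\tag{6}$$

where $S^\circ,D^\circ$ are the top homogeneous parts of $S,D$. It vanishes to order exactly $i+j$ along $y=0$. So $i+j\ge5$.

Next expand $R$ in decreasing powers of $x$. Every coefficient is a polynomial in $y$ divisible by $y^5$. We exhibit one that is not. Put $H=H_j(y)$ and $m=b-j\ge0$, and let dots denote lower powers of $x$. We have

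$$D_{yy}=x^mH''+\cdots,\qquad D_{xy}=mx^{m-1}H'+\cdots,\qquad D_{xx}=O(x^{m-2}),$$

$$(b-1)D+\Delta D=x^m\big((b-1)H+H''\big)+\cdots,$$

$$(\mathcal L+N)\big(x^pA(y)+\cdots\big)=x^p\big(A''-yA'+(N-p)A\big)+\cdots .$$

We also use the following fact.

$(*)$ *For every $c\in\mathbb C$, the polynomial $cH''-(b-1)H$ is not divisible by $y^4$.*

Indeed, it equals $cyH'-(cj+b-1)H$, so the coefficient of $y^k$ in $H$ gets multiplied by $c(k-j)-(b-1)$. This factor vanishes for at most one $k$, whereas $H$ has two nonzero coefficients of degree at most 3.

**Case $i\ge2$.** The coefficient of $x^{N-i-j}$ in (5) is $H_i''H''$. It vanishes to order at most 2 at $y=0$.

**Case $i=0$.** Here $S_{yy}=2s_2x^{a-2}+\cdots$, while $S_{xy}$ and $S_{xx}$ are $O(x^{a-2})$. Moreover

$$U=(a-1)x^{a+m-2}\big((b-1)H+H''\big)+\cdots .$$

The coefficient of $x^{a+m-2}$ in (5) is therefore

$$2s_2H''-(a-1)\big((b-1)H+2H''\big).$$

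By $(*)$ it is not divisible by $y^4$.

**Case $i=1$.** Now $j\ge4$, $S_{xy}=(a-1)x^{a-2}+\cdots$, $S_{xx}=O(x^{a-3})$, and

$$U=(a-1)x^{a+m-3}\,y\big((b-1)H+H''\big)+\cdots .$$

If $s_2\ne0$, the coefficient of $x^{a+m-2}$ in (5) is $2s_2H''$, which has simple zeros.

If $s_2=0$, then $S_{yy}=6s_3yx^{a-3}+\cdots$. The coefficient of $x^{a+m-3}$ is

$$6s_3yH''+2(a-1)mH'-(a-1)\big[(b-1)(yH+H')+2yH''+H'''\big].$$

Since $H'''=yH''-(j-1)H'$, this is $a-1$ times

$$c\,yH''+mH'-(b-1)yH\tag{7}$$

for some constant $c$. There are three possibilities.

- If $m=0$, then (7) is not divisible by $y^5$, by $(*)$.
- If $m>0$ and $j$ is odd, its constant term is $mH'(0)\ne0$.
- If $m>0$ and $j$ is even, $H$ is proportional to $1-\frac j2y^2+\frac{j(j-2)}{24}y^4+O(y^6)$. The coefficients of $y$ and $y^3$ in (7) both vanish only if
$$cj+mj+b-1=0,\qquad \tfrac12cj(j-2)+\tfrac16mj(j-2)+\tfrac12(b-1)j=0 .$$
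Eliminating $c$ gives $mj(j-2)=3(b-1)$, that is, $m(j-3)(j+1)=3(j-1)$. For $j=4$ this reads $5m=9$. For $j\ge6$ the left side is larger than the right side.

Every case gives a contradiction. ∎

### A.4 Seven distinct lines

**Lemma 3** *With $a,b,F,S,D$ as in Lemma 2, suppose that $P$ vanishes on seven lines $y=t_kx$ with admissible slopes. Then $F=0$ and $S\otimes D=0$.*

**Proof.** The nonzero pairs $(F,S\otimes D)$, up to a common scalar, form a projective variety in $\mathbb P\big(V_N\oplus(V_a\otimes V_b)\big)$. It is defined over $\mathbb Q$, by the condition that the tensor has rank at most one.

For $\mathbf t\in\mathbb C^7$, divide $P$ by $\prod_k(y-t_kx)$, which is monic in $y$. The vanishing of the remainder is a system of equations with rational coefficients, polynomial in $\mathbf t$ and linear in $(F,S\otimes D)$.

Let $Z$ be the set of $\mathbf t$ for which this system has a solution in the projective variety. By the main theorem of elimination theory [Cox et al., 2015, Chapter 8], $Z$ is the common zero set of polynomials with rational coefficients. Lemma 2 says that $0\notin Z$, so one of these polynomials is nonzero at the origin. By Definition 2 it is nonzero at every admissible $\mathbf t$, and such a $\mathbf t$ lies outside $Z$.

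Finally, a polynomial that vanishes on seven distinct lines is divisible by the product of their equations. ∎

### A.5 End of the proof

One implication follows from (1). For the other, suppose that $f,g$ have the same histograms and are not equivalent. Normalize them as in A.1, and take $N,F,S,D$ from Lemma 1. Rotate the coordinates by a right angle, so that the normals $\nu_k$ to the directions of $\Theta$ have slopes $t_k$.

For $r\in[1,2]$ and $\nu=\nu_k$, apply Lemma 1 to the width $W(\phi)=h(\phi)+h(\check\phi)$. By (4), the widths of the two images differ by

$$\frac{2\epsilon^N}r\,\big(F+Q(S,D)\big)(r\nu_k)+O(\epsilon^{N+1}).$$

This difference is zero along a sequence $\epsilon\to0$. So $P$ vanishes on a segment of each of the seven lines, hence on the lines themselves.

If $S,D\ne0$, this contradicts Lemma 3. Otherwise $F\ne0$ vanishes on seven lines, so $N\ge8$. Lemma 3 with $a=3$, $b=N-3$ and $S=D=0$ again gives a contradiction. Only the levels with $1\le r\le2$ were used after the normalization, which proves the statement for $\mathcal M$. ∎

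## B Proof of Theorem 2

The constants $C,\kappa$ are absolute and may change from line to line. We use the following form of the two-constants theorem (see [Apraiz and Escauriaza, 2013]). Let a function be holomorphic and bounded by 1 in the unit disc, and bounded by $\delta$ on a subset of $[-1/5,1/5]$ of length at least $c$. Then it is bounded by $C\delta^\kappa$ on the disc of radius $1/2$, with $C,\kappa>0$ depending only on $c$.

**An inversion formula.** For $f\in\mathcal M$, put

$$\Lambda(\xi,s)=\log\int e^{\xi\cdot z-s|z|^2/2}\,df(z).$$

This is holomorphic for $|\xi|,|s|<1/4$, where $|\Lambda|\le C(|\xi|+|s|)$. It satisfies $\partial_s\Lambda=-\frac12(\Delta\Lambda+\nabla\Lambda\cdot\nabla\Lambda)$.

Set $\rho=\epsilon r$ and $\tau=\epsilon/r$. In the variable $\eta=\mathbf x/r$, the level set of Section A.1 is

$$-|\eta|^2/2+\tau\,\ell(\eta,\tau)\ge-1/2,\qquad \ell(\eta,\tau)=\Lambda(\rho\eta,\rho\tau)/\rho .$$

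For $\rho\le1/16$, the function $\ell$ is holomorphic and bounded by an absolute constant on $|\eta|<4$, $|\tau|<1$. By the implicit function theorem, for fixed $\rho$ and $\nu$ the width $w_f/r$ extends to a uniformly bounded holomorphic function of $\tau$ on a disc $|\tau|<\tau_0$, with $\tau_0$ absolute.

Apply (3) with radius 1, $\ell_0=\Lambda(\rho\eta,0)/\rho$ and $\ell_1=\partial_s\Lambda(\rho\eta,0)$. The squared gradients cancel. Adding the support functions at $\nu$ and $-\nu$ gives

$$\frac{w_f}r=2+\frac{2\tau}\rho\Lambda^+-\tau^2\Big[\Delta\Lambda^++\frac{((E-1)\Lambda^+)^2+((E-1)\Lambda^-)^2}{\rho^2}\Big]+O(\tau^3).\tag{8}$$

Here $\Lambda^\pm$ are the even and odd parts of $\Lambda(\cdot,0)$, evaluated at $\rho\nu$. The first-order term gives $\Lambda^+$. The second-order term then gives $(E-1)\Lambda^-$ up to sign.

**Estimates.** Fix $\rho_0\le\min(\tau_0/5,1/30)$, small enough that A.1 applies on $\mathcal M$ for $\epsilon\le\rho_0$. Put $\sigma_0=1/\rho_0$ and $\delta=\delta(f,g)$. We may assume $\delta\le1$.

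Let $\rho\in[\rho_0/2,\rho_0]$. As $r$ runs over $[1,2]$, the scale $r/\rho$ stays in $[\sigma_0,4\sigma_0]$, and $\tau=\rho/r^2$ covers $[\rho_0/4,\rho_0/2]$. By the two-constants theorem and Cauchy's inequalities, the coefficients of $\tau$ and $\tau^2$ in (8) for $f$ and $g$ differ by at most $C\delta^\kappa$. This holds on the whole real annulus $\mathcal A=\{\rho_0/2\le|\xi|\le\rho_0\}$.

Consider a bounded holomorphic function on the polydisc of radius $1/6$ that is $O(\delta^\kappa)$ on at least half of $\mathcal A$. By Fubini's theorem and the two-constants theorem in each variable, it is $O(\delta^\kappa)$ on the polydisc of radius $1/12$.

Apply this first to $\Lambda^+_f-\Lambda^+_g$. Its first two derivatives are then $O(\delta^\kappa)$ on $\mathcal A$. With $A_f=(E-1)\Lambda^-_f$, formula (8) now gives

$$|(A_f-A_g)(A_f+A_g)|\le C\delta^\kappa\quad\text{on }\mathcal A .$$

One of the two factors is $O(\delta^{\kappa/2})$ on at least half of $\mathcal A$. Replacing $g$ by $\check g$ if necessary, we get $A_f-A_g=O(\delta^\kappa)$ on the polydisc of radius $1/12$.

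The centroids vanish, so $\Lambda^-$ has no linear term. The operator $E-1$ multiplies a term of degree $n\ge3$ by $n-1$. Hence $\Lambda_f(\cdot,0)-\Lambda_g(\cdot,0)=O(\delta^\kappa)$ on a fixed smaller polydisc.

Let $\mu_{\mathbf k}=\int z^{\mathbf k}d(f-g)$. Exponentiating and using Cauchy's inequalities gives $|\mu_{\mathbf k}|\le C^{|\mathbf k|+1}\mathbf k!\,\delta^\kappa$. Since also $|\mu_{\mathbf k}|\le2$, we have

$$|\mu_{\mathbf k}|\le C^{|\mathbf k|+1}(\mathbf k!)^{1/4}\delta^{\kappa/4}.$$

Insert this in (2) with $\epsilon=1$, and use Cramér's bound $|H_{\mathbf k}(\mathbf x)|e^{-|\mathbf x|^2/2}\le C\sqrt{\mathbf k!}$. We obtain

$$\|G_1*(f-g)\|_\infty\le\delta^{\kappa/4}\sum_{\mathbf k}C^{|\mathbf k|+1}(\mathbf k!)^{-1/4},$$

and the series converges. ∎

## C Proof of Theorem 3

Suppose that $f,g$ have the same histograms and are not equivalent. Normalize them as in A.1, and take $N,F,S,D$ from Lemma 1.

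For a function $h$ on the unit sphere, put $A[h]=\nabla^2h+hI$, using the spherical Hessian. Put also

$$\square h=\operatorname{tr}A[h],\qquad\Gamma(h,k)=\operatorname{tr}A[h]\operatorname{tr}A[k]-\operatorname{tr}(A[h]A[k]).$$

On functions of $\mathbf x=r\nu$, these operators act in the variable $\nu$.

We use two classical facts [Schneider, 2014]. A smooth convex body of positive curvature with support function $h$ has projection volumes $\frac12\int|e\cdot\nu|\det A[h](\nu)\,d\nu$. These integrals, for all $e$, determine the even part of $\det A[h]$.

We can therefore apply Lemma 1 to $W(\phi)=\det A[h(\phi)](\nu)+\det A[h(\check\phi)](\nu)$, which agrees for the two images along a sequence $\epsilon\to0$. Expanding the determinant around $rI$ and using (4), we get

$$\square\big(F+Q(S,D)\big)+r^{-2}\,\Gamma(S,D)=0.\tag{9}$$

This holds for $1\le r\le2$, hence for all $r>0$, since it is a Laurent polynomial in $r$.

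The kernel of $\square$ consists of the linear functions. As $F$ is even, the case $S=D=0$, $F\ne0$ is impossible. So $S,D\ne0$.

Apply $\mathcal L+N$, which commutes with $\square$, to (9), and take the homogeneous part of degree $N-2$. The computation of (6) is valid in every dimension. We obtain, on the unit sphere,

$$(a-1)(b-1)\,\square(S^\circ D^\circ)=\Gamma(S^\circ,D^\circ).\tag{10}$$

Equation (10) is bilinear and rotation invariant. Its nonzero complex solutions $([S^\circ],[D^\circ])$ thus form a nonempty projective variety, invariant under $SO(d,\mathbb C)$. A connected solvable algebraic group acting on a nonempty projective variety has a fixed point [Borel, 1991]. Applying this to a Borel subgroup gives a solution in which both polynomials are highest weight vectors.

For $d\ge3$, the homogeneous polynomials of a given degree split without multiplicity into irreducible spaces of spherical harmonics. So this solution is $(\zeta^l,\zeta^{l'})$ on the sphere, with $\zeta=\nu_1+i\nu_2$ and $l,l'\ge1$ odd.

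We have $\nabla^2\zeta=-\zeta I$ and $\nabla\zeta\cdot\nabla\zeta=-\zeta^2$. Where $\zeta\ne0$, it follows that

$$A[\zeta^l]=(1-l)\,\zeta^l\,(I+l\Pi),\qquad\Pi=-\zeta^{-2}\,\nabla\zeta\otimes\nabla\zeta,$$

with $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=1$. Put $n=l+l'$. Then

$$\square\zeta^n=(1-n)(d-1+n)\,\zeta^n,\qquad\Gamma(\zeta^l,\zeta^{l'})=(l-1)(l'-1)(d-2)(d-1+n)\,\zeta^n .$$

Equation (10) becomes

$$(a-1)(b-1)(1-n)=(l-1)(l'-1)(d-2).$$

The left side is negative and the right side is nonnegative, a contradiction. The converse implication follows from (1). ∎
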